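\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sy}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\bV}{\mathbf V}
\newcommand{\bU}{\mathbf U}
\newcommand{\h}{\widehat}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
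\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{\bf Time-Consistent Linear-Quadratic Regulators\\ for Mean-Field Stochastic Differential Equations:\\ Sharp Conditions for Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear, stabilizing closed-loop equilibria of time-inconsistent mean-field linear-quadratic problems on an infinite horizon. The coefficients are constant and the running weights are positive definite. Suppose that fluctuations are weighted at most $1+\kappa$ times as heavily as conditional means, where $\kappa\ge1$. For $\kappa=1$ we prove a full regulator theorem. A stationary equilibrium exists if and only if the system obtained by adding each mean-field coefficient to its ordinary counterpart is stabilizable. This equilibrium is unique, and finite-horizon equilibria converge to it exponentially. For general $\kappa$, a stationary equilibrium exists if that system remains stabilizable when its noise variance is multiplied by $(1+\kappa)^2/(4\kappa)$. Both results are sharp. For every $\kappa>1$ there are stable systems with three stationary equilibria and stable systems with none, and no smaller multiplier guarantees existence in all dimensions. The uniqueness proof uses a cone of pairs of complex matrices which is preserved by the equilibrium Riccati flow.
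\end{abstract}

\section{Introduction.}

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete probability space, let $\{\mathcal F_t\}$ be its augmented filtration, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$. In the classical regulator problem one minimizes $\E\int_0^\infty(\ip{QX}{X}+\ip{Ru}{u})ds$, with $Q,R>0$, subject to
$$dX=(AX+Bu)ds+\sum_{j=1}^d(C_jX+D_ju)dW_j .$$
The theory that goes back to Kalman \cite{K} and Wonham \cite{Wo} (see also \cite{AZ,SY}) makes three assertions. A stabilizing optimal feedback exists exactly when the system is stabilizable. It is unique. It is the limit of the finite-horizon optimal feedbacks, so that the precise length of a long horizon does not matter.

We ask whether these assertions survive when conditional expectations enter the problem. The state $X\in\R^n$ and the control $u\in\R^m$ now satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
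dX&=\big(AX+\bar A\E_tX+Bu+\bar B\E_tu\big)ds+\sum_{j=1}^d\big(C_jX+\bar C_j\E_tX+D_ju+\bar D_j\E_tu\big)dW_j,\\
X(t)&=x,
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{cost}
\begin{aligned}
J(t;X,u)=\E_t\Big\{&\int_t^T\Big[\ip{QX}{X}+\ip{\bar Q\E_tX}{\E_tX}+\ip{Ru}{u}+\ip{\bar R\E_tu}{\E_tu}\Big]ds\\
&+\ip{GX(T)}{X(T)}+\ip{\bar G\E_tX(T)}{\E_tX(T)}\Big\}.
\end{aligned}
\end{equation}
All matrices are constant, the weights are symmetric, and the terminal terms are omitted when $T=\infty$. A hat denotes a sum: $\h A=A+\bar A$, $\h Q=Q+\bar Q$, and so on. Thus $Q,R$ weigh the fluctuations of the state and the control, while $\h Q,\h R$ weigh their conditional means. Negative $\bar Q,\bar R$ express a penalty on conditional variances.

This problem is time-inconsistent. For $T<\infty$, Yong \cite{Y17} introduced its closed-loop equilibria as limits of multi-person differential games, and described them by two coupled Riccati equations. The following example shows that something new can happen when $T=\infty$.

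\begin{example}\label{ex}
Let $c^2=3/5$, and consider
$$dX=-\tfrac12X\,ds+(cX+u)dW,\qquad J=\E_t\int_t^\infty\Big(\tfrac1{30}X^2+u^2+4\var_t[u]\Big)ds .$$
The uncontrolled system is mean-square stable and the cost is uniformly convex. By Section 7, the feedback $u=-\theta cX$ with $0<\theta<1$ is an equilibrium whenever
$$\frac{\theta}{1-\theta}=\frac1{30}+\frac35\,\theta(1+4\theta).$$
This equation has the three roots $\frac16,\frac14,\frac13$.
\end{example}

Let us recall earlier work. The pre-commitment problem was solved in \cite{Y13} on a finite horizon and in \cite{HLY} on an infinite one, and its long-time behavior is studied in \cite{SY24}. For equilibria on a finite horizon, see \cite{HJZ,BKM,Y17,Wa,MW}. The closest results on an infinite horizon concern non-exponential discounting, without conditional expectation terms. Chen, Li and Wang \cite{CLiW} assume that the uncontrolled system is stable. They prove that a stationary equilibrium exists when the integral of the discount function is large enough, and they give examples of nonexistence. Chen, Lou and Wang \cite{CLoW} treat a moving window of fixed length. They prove existence under stabilizability and show that uniqueness can fail. We know of no earlier existence or uniqueness theory for closed-loop equilibria of \eqref{state}--\eqref{cost} with $T=\infty$.

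Our aim is to supply such a theory, within the class of linear stabilizing strategies and for positive definite $Q,\h Q,R,\h R$. Stabilizability always refers to the system with coefficients $\h A,\h B,\h C_j,\h D_j$. We show that all three classical assertions hold if
$$Q+2\bar Q\ge0,\qquad R+2\bar R\ge0,\qquad G\ge0,\qquad G+2\bar G\ge0 .$$
There is no restriction on the dimensions or on the size of the noise. In this case the games of \cite{Y17} also converge at first order in the mesh, uniformly in the horizon. If a heavier variance penalty is allowed, by however small an amount, then each of the three assertions can fail. For such penalties we find the exact margin of stabilizability that guarantees existence in all dimensions. We also show that single-input systems satisfying a rank condition need no margin.

The usual contraction arguments for Riccati equations rest on a symplectic structure \cite{B} or on preservation of order \cite{GQ}, and neither is available for the coupled system. Instead we let the unknowns be complex and exhibit an invariant cone. The principle that a holomorphic map of a domain strictly into itself is a contraction is due to Earle and Hamilton \cite{EH}, and it was applied to quadratic matrix equations in \cite{HRS}. Our proof uses a variant of this idea. The new ingredients are the cone itself (Lemma \ref{cone}) and an a priori estimate in doubled variables (Proposition \ref{apriori}).

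Section 2 fixes the notation. Section 3 defines equilibria and states the main results. Existence is proved in Section 4, and uniqueness and convergence in Section 5. Section 6 treats the multi-person games, and Section 7 proves sharpness.

\section{Preliminaries.}

We write $\Sy^k$ and $\Sy^k_\C$ for the real and the complex symmetric $k\times k$ matrices. The symbols $^T$ and $^*$ denote transpose and conjugate transpose, $\re$ is taken entrywise, and $|\cdot|$ is the operator norm. Matrices of order $n+m$ are split into blocks with indices $1,2$. Put
$$H=\diag(Q,R),\qquad \h H=\diag(\h Q,\h R),\qquad L(\Theta)=\begin{pmatrix}I\\-\Theta\end{pmatrix}.$$
For $P\in\Sy^n_\C$ put $P^\flat=\diag(P,0)$ and
$$\cA P=\begin{pmatrix}P\h A+\h A^TP&P\h B\\ \h B^TP&0\end{pmatrix},\qquad
\cC P=\sum_{j=1}^d(\h C_j,\h D_j)^TP(\h C_j,\h D_j).$$
The operators $\cA_0,\cC_0$ are defined in the same way with the hats removed. We use two hypotheses.

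\medskip\noindent{\bf(H1)} $H>0$, $\h H>0$, and $\kappa\ge1$ is a number such that
$$H\le(1+\kappa)\h H,\qquad 0\le G\le(1+\kappa)\h G .$$

\noindent{\bf(H2)} Hypothesis (H1) holds with $\kappa=1$.

\medskip
When $T=\infty$, (H1) holds with some $\kappa$ for all positive definite weights. The inequality $H\le2\h H$ in (H2) says that $Q+2\bar Q\ge0$ and $R+2\bar R\ge0$.

\begin{definition}
Let $r\ge1$. The system is \emph{$r$-stabilizable} if there are $\Theta_0\in\R^{m\times n}$ and $P>0$ such that
\begin{equation}\label{stab}
L(\Theta_0)^T(\cA P+r\,\cC P)L(\Theta_0)<0 .
\end{equation}
It is \emph{stabilizable} if this holds with $r=1$.
\end{definition}

By the stochastic Lyapunov theorem \cite{HLY,SY}, \eqref{stab} has a solution $P>0$ if and only if
$$dX=(\h A-\h B\Theta_0)X\,ds+\sqrt r\,\sum_j(\h C_j-\h D_j\Theta_0)X\,dW_j$$
is exponentially stable in mean square. In that case $\h A-\h B\Theta_0$ is Hurwitz.

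We also use the deterministic regulator theorem \cite{K,LR} in the following form. Suppose that $(\h A,\h B)$ is stabilizable and that the running weight on the pair (state, control) is positive definite. Then the algebraic Riccati equation has exactly one nonnegative solution. This solution represents the optimal cost, gives a stabilizing feedback, and depends continuously on the weight. It attracts every solution of the differential Riccati equation with nonnegative initial value.

For $V,U,N\in\Sy^n_\C$ define
\begin{equation}\label{F}
\begin{gathered}
\bV=\cA V+\cC N+\h H,\qquad \bU=\cA U+\cC N+H,\qquad L=L(\bV_{22}^{-1}\bV_{21}),\\
F(V,U;N)=\big(L^T\bV L,\ L^T\bU L\big).
\end{gathered}
\end{equation}
The map $F$ is holomorphic on the open set where $\bV_{22}=\h R+\sum_j\h D_j^TN\h D_j$ is invertible. This set includes all points with $\re N\ge0$. The choice of $L$ gives
\begin{equation}\label{key}
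\bV L=\begin{pmatrix}L^T\bV L\\0\end{pmatrix}.
\end{equation}
The \emph{equilibrium Riccati system} for $q=(V,U)$ is
\begin{equation}\label{ric}
q'=F(V,U;U),
\end{equation}
where the prime is the derivative in the remaining time $\tau=T-t$. We denote its flow by $\Psi_\tau$. The associated feedback is
\begin{equation}\label{gain}
\Theta(V,U)=\Big(\h R+\sum_j\h D_j^TU\h D_j\Big)^{-1}\Big(\h B^TV+\sum_j\h D_j^TU\h C_j\Big).
\end{equation}
For $d=1$ this is the system of \cite[Section 4]{Y17} with constant weights, where $V,U$ are called $\h\Gamma,\Gamma$.

\begin{lemma}\label{real}
Let {\rm(H1)} hold, and let $\cP=\{(V,U)\in(\Sy^n)^2:0\le U\le(1+\kappa)V\}$. A solution of \eqref{ric} starting in $\cP$ exists for all $\tau\ge0$ and stays in $\cP$. Moreover, $U(\tau)>0$ for $\tau>0$.
\end{lemma}

\begin{proof}
Regard $L$ as a given function of $\tau$. Then $U$ solves a linear Lyapunov equation with source $L^THL>0$, so $U(\tau)>0$ for $\tau>0$. The matrix $S=(1+\kappa)V-U$ solves
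$$S'=L^T(\cA S)L+L^T\big(\kappa\,\cC U+(1+\kappa)\h H-H\big)L ,$$
so $S\ge0$. Finally, $V'=\bV_{11}-\bV_{12}\bV_{22}^{-1}\bV_{21}\le\bV_{11}$. Take traces and use $0\le U\le(1+\kappa)V$. Gronwall's inequality then excludes blow-up.
\end{proof}

\section{Time-Consistent Equilibrium Solutions.}

Initial states will be deterministic. A control starting at time $t$ is locally square integrable and adapted to the increments of $W$ after $t$. We may therefore replace $\E_t$ by $\E$.

When the controller is replaced at every instant, each conditional expectation in \eqref{state} reduces to the current value. Accordingly, as in \cite{Y17}, a feedback $\Theta(\cdot)$ generates the closed-loop system
\begin{equation}\label{closed}
dX=(\h A-\h B\Theta)X\,ds+\sum_j(\h C_j-\h D_j\Theta)X\,dW_j,\qquad u=-\Theta X .
\end{equation}
For $T<\infty$, a \emph{strategy} is a continuous map $\Theta:[0,T]\to\R^{m\times n}$. For $T=\infty$, it is a bounded continuous map on $[0,\infty)$ which is stabilizing: for some $K,\eta>0$, the solutions of \eqref{closed} satisfy $\E|X(s)|^2\le Ke^{-\eta(s-t)}|X(t)|^2$ whenever $s\ge t\ge0$. A constant strategy on $[0,\infty)$ is called \emph{stationary}.

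\begin{definition}\label{def}
Let $\Theta$ be a strategy, and let $(X,u)$ solve \eqref{closed} with $X(t)=x$. For a control $v$, let $(X^\e,u^\e)$ follow \eqref{state} with control $v$ on $[t,t+\e)$, and \eqref{closed} afterwards. We call $\Theta$ an \emph{equilibrium} if, for all $t<T$, $x\in\R^n$ and $v$,
$$\liminf_{\e\downarrow0}\frac{J(t;X^\e,u^\e)-J(t;X,u)}{\e}\ge0 .$$
\end{definition}

This is the infinitesimal form of local optimality used in \cite{BKM,Wa,CLiW}. Section 6 connects it with the definition by partitions in \cite{Y17}.

To a strategy we attach two symmetric \emph{cost matrices}. With $Z=(X,u)$ given by \eqref{closed} and $X(t)=x$, they are defined by
$$\ip{V(t)x}{x}=J(t;X,u),\qquad \ip{U(t)x}{x}=\E\Big[\int_t^T\ip{HZ}{Z}ds+\ip{GX(T)}{X(T)}\Big].$$
They are bounded. Splitting $Z$ into its mean and its fluctuation shows that $(V(t),U(t))\in\cP$ under (H1).

\begin{proposition}\label{char}
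Let {\rm(H1)} hold. A strategy is an equilibrium if and only if its value at each time $t$ is given by \eqref{gain} in terms of its cost matrices. In that case the cost matrices solve \eqref{ric} in reversed time. Consequently:

{\rm(i)} For $T<\infty$ there is exactly one equilibrium $\Theta_T$. Its cost matrices are $(V_T,U_T)(t)=\Psi_{T-t}(\h G,G)$.

{\rm(ii)} Stationary equilibria correspond one-to-one to the real solutions of $F(V,U;U)=0$ with $U>0$.
\end{proposition}

\begin{proof}
Let $\bV,\bU$ be as in \eqref{F} with $N=U$, and for the moment let $L=L(\Theta(t))$. The Lyapunov equations for $U$ and for $V-U$ give
\begin{equation}\label{lin}
\dot V+L^T\bV L=0,\qquad \dot U+L^T\bU L=0 .
\end{equation}
Write $(X^\e,u^\e)=\bar z+\widetilde Z$, where $\bar z$ is the mean, and likewise $X^\e=\bar x+\widetilde X$. Put
$$\psi(s)=\ip{V(s)\bar x(s)}{\bar x(s)}+\E\ip{U(s)\widetilde X(s)}{\widetilde X(s)} .$$
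Then $\psi(t)=J(t;X,u)$, and $\psi(t+\e)$ is the part of $J(t;X^\e,u^\e)$ incurred after time $t+\e$. By It\^o's formula,
$$J(t;X^\e,u^\e)-J(t;X,u)=\int_t^{t+\e}\Big[\ip{(\dot V^\flat+\bV)\bar z}{\bar z}+\E\ip{(\dot U^\flat+\cA_0U+\cC_0U+H)\widetilde Z}{\widetilde Z}\Big]ds .$$
The matrix in the second term has $(2,2)$ block at least $R>0$. Hence that term is at least $-K\E|\widetilde X(s)|^2$, which tends to $0$ as $s\downarrow t$. If $v$ is a constant vector, the term itself tends to $0$.

It follows that $\Theta$ is an equilibrium if and only if $\dot V^\flat+\bV\ge0$ at all times. By \eqref{lin} this quadratic form vanishes on the range of $L$, and $\bV_{22}>0$. So it is nonnegative exactly when $\bV_{21}=\bV_{22}\Theta$, which is \eqref{gain}.

Assertion (i) now follows from Lemma \ref{real}. For (ii), the cost matrices of a stationary equilibrium are constant and have $U>0$. Conversely, suppose that $F(V,U;U)=0$ and $U>0$. Then \eqref{stab} holds with $r=1$, $P=U$ and $\Theta_0=\Theta(V,U)$. This feedback is therefore a strategy, and $(V,U)$ is the unique constant solution of \eqref{lin}.
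\end{proof}

We can now state the main results. The first is the regulator theorem.

\begin{theorem}\label{main1}
Let {\rm(H2)} hold. A stationary equilibrium exists if and only if the system is stabilizable. In that case there is exactly one equilibrium $\Theta_\infty$ on $[0,\infty)$, even among time-dependent strategies. If $V_\infty,U_\infty$ are its cost matrices, then there are $K,\eta>0$ such that
$$|\Theta_T(t)-\Theta_\infty|+|V_T(t)-V_\infty|+|U_T(t)-U_\infty|\le Ke^{-\eta(T-t)},\qquad0\le t\le T<\infty .$$
\end{theorem}

The second result allows arbitrary positive definite running weights. Put
$$\rho(\kappa)=\frac{(1+\kappa)^2}{4\kappa},\qquad\text{so that }\rho(1)=1 .$$

\begin{theorem}\label{main2}
Let {\rm(H1)} hold.

{\rm(i)} If the system is $\rho(\kappa)$-stabilizable, then a stationary equilibrium exists, and $V_T(t)$ is bounded uniformly in $0\le t\le T<\infty$.

{\rm(ii)} Suppose that $m=1$ and that the vectors $\h D_j$, $\h C_j\h A^k\h B$ $(1\le j\le d,\ 0\le k<n)$ span $\R^n$. Then a stationary equilibrium exists if and only if the system is stabilizable.
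\end{theorem}

The third result shows that neither the value $\kappa=1$ in (H2) nor the factor $\rho(\kappa)$ can be improved.

\begin{theorem}\label{main3}
Let $\kappa>1$ and $1\le r<\rho(\kappa)$. Each of the following occurs for some problem which satisfies {\rm(H1)} with this $\kappa$ and has no conditional expectations in its state equation.

{\rm(i)} $n=m=d=1$, the uncontrolled system is mean-square stable, and there are three stationary equilibria.

{\rm(ii)} $n=2$, $m=d=1$, the uncontrolled system is mean-square stable, and there is no stationary equilibrium.

{\rm(iii)} $n=2$, $m=d=1$, the system is $r$-stabilizable with $\Theta_0=0$, and $|V_T(0)|$ grows exponentially with $T$.

{\rm(iv)} The system is $r$-stabilizable and there is no stationary equilibrium. Here $n,m,d$ depend on $\kappa$ and $r$.
\end{theorem}

\section{Existence of Stationary Equilibria.}

\subsection{An a priori estimate.}

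An equilibrium does not minimize the cost, so its cost cannot be compared directly with that of a stabilizer $\Theta_0$. We use instead a quadratic form in two variables. One variable moves under $\Theta_0$ and the other under the equilibrium feedback.

\begin{proposition}\label{apriori}
Let {\rm(H1)} hold, and let the system be $\rho(\kappa)$-stabilizable. Then every $q_0\in\cP$ lies in a compact convex set $\cS\subset\cP$ such that $\Psi_\tau(\cS)\subset\cS$ for all $\tau\ge0$.
\end{proposition}

\begin{proof}
Since \eqref{stab} is strict, we can choose $b\in(0,1/\kappa)$ so close to $1/\kappa$ that \eqref{stab} holds with $r=(1+b)^2/(4b)$. Put $\beta=1-b\kappa>0$ and $L_0=L(\Theta_0)$. Write $q_0=(V_0,U_0)$. After multiplying $P$ by a large number, we have
\begin{equation}\label{P}
L_0^T\big(\cA P+r\,\cC P+2\beta^{-1}\h H\big)L_0<0,\qquad P\ge\beta^{-1}V_0 .
\end{equation}
For $q=(V,U)$ define the quadratic form
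$$e_q(x,y)=\ip{Px}{x}-2\ip{Vy}{x}+\ip{[(1+b)V-bU]y}{y},\qquad x,y\in\R^n,$$
and let $\cS=\{q\in\cP:e_q\ge0\}$. This set is closed and convex. It contains $q_0$, by \eqref{P} and because $(1+b)V_0-bU_0\ge\beta V_0$. The choices $y=2x/(1+b)$ and $y=x/(1+b)$ give
\begin{equation}\label{UP}
U\le rP,\qquad V\le(1+b)P\qquad\text{on }\cS .
\end{equation}
In particular, $\cS$ is compact.

Let $q\in\cS$, and suppose that $e_q(x,y)=0$ with $(x,y)\ne0$. We claim that the derivative $e'$ of $e_q(x,y)$ along \eqref{ric} is positive. Put $\xi=L_0x$ and $\zeta=Ly$. By \eqref{key}, $\ip{V'y}{x}=\ip{\bV\zeta}{\xi}$. Hence
$$e'=-2\ip{\bV\zeta}{\xi}+\ip{[(1+b)\bV-b\bU]\zeta}{\zeta}.$$
The nonnegative form $e_q$ has zero gradient at $(x,y)$. Differentiating it in the direction $\big((\h A,\h B)\xi,(\h A,\h B)\zeta\big)$, we get
$$0=\ip{(\cA P)\xi}{\xi}-2\ip{(\cA V)\zeta}{\xi}+\ip{\cA[(1+b)V-bU]\zeta}{\zeta}.$$
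Subtraction gives
$$e'=-\ip{(\cA P)\xi}{\xi}+\Big[\ip{(\cC U)\zeta}{\zeta}-2\ip{(\cC U)\zeta}{\xi}\Big]+\Big[\ip{[(1+b)\h H-bH]\zeta}{\zeta}-2\ip{\h H\zeta}{\xi}\Big].$$
The first bracket is at least $-\ip{(\cC U)\xi}{\xi}$, and therefore at least $-r\ip{(\cC P)\xi}{\xi}$ by \eqref{UP}. Since $(1+b)\h H-bH\ge\beta\h H$, the second bracket is at least
$$\tfrac\beta2\ip{\h H\zeta}{\zeta}-\tfrac2\beta\ip{\h H\xi}{\xi}.$$
Now \eqref{P} gives $e'>0$, as claimed.

Consider a solution $q(\tau)$ starting in $\cS$. It stays in $\cP$ by Lemma \ref{real}. At $\tau=0$ the form $e_{q(\tau)}$ is nonnegative, and its derivative is positive definite on its kernel. So the form is positive definite for small $\tau>0$. At a first later time of degeneracy, its derivative at a null vector would be nonpositive, contrary to the claim. Thus the solution stays in $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}(i)]
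The uniform bound follows by taking $q_0=(\h G,G)$. By Brouwer's theorem, $\Psi_{1/k}$ has a fixed point $q_k\in\cS$. The vector field of \eqref{ric} has mean zero along the orbit of $q_k$ over $[0,1/k]$. Hence every limit point of $\{q_k\}$ is a zero of this field. It has $U>0$ by Lemma \ref{real}, and Proposition \ref{char}(ii) applies.
\end{proof}

\subsection{Single-input systems.}

\begin{proof}[Proof of Theorem \ref{main2}(ii)]
Only sufficiency needs proof. Let \eqref{stab} hold with $r=1$. For $N\ge0$ and $\e\ge0$, define $\cV(\e,N)\in\Sy^n$ by
$$\ip{\cV(\e,N)x}{x}=\inf\int_0^\infty\ip{(\cC N+\e\h H)z}{z}ds .$$
The infimum is over deterministic $z=(y,u)\in L^2(0,\infty)$ with $\dot y=\h Ay+\h Bu$ and $y(0)=x$. Let $z$ be the minimizer for $\e=1$, and define
\begin{equation}\label{T}
\ip{\cT(N)x}{x}=\int_0^\infty\ip{(\cC N+H)z}{z}ds .
\end{equation}
The map $\cT$ is continuous, $\cT(N)>0$, and $F(\cV(1,N),\cT(N);N)=0$. It therefore suffices to find a fixed point of $\cT$.

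Along the minimizer, $\int_0^\infty\ip{\h Hz}{z}ds\le\ip{[\cV(1,N)-\cV(0,N)]x}{x}$. Hence
\begin{equation}\label{Tbound}
\cT(N)\le\cV(0,N)+(1+\kappa)\big[\cV(1,N)-\cV(0,N)\big].
\end{equation}

We show next that $\cV(0,\cdot)$ is continuous at every $N\ne0$. Put $A_0=\h A-\h B\Theta_0$ and $C_{0j}=\h C_j-\h D_j\Theta_0$. Substitute $u=-\Theta_0y+v$ and take Laplace transforms. Then $\ip{\cV(0,N)x}{x}$ is the squared distance from $f_N$ to $S_N\mathbb H^2$, where $\mathbb H^2$ is the Hardy space of the right half-plane and
$$f_N(s)=\big(N^{1/2}C_{0j}(sI-A_0)^{-1}x\big)_{j\le d},\qquad S_N(s)=\big(N^{1/2}[\h D_j+C_{0j}(sI-A_0)^{-1}\h B]\big)_{j\le d}.$$
The spanning condition is unchanged by feedback, so $S_N\not\equiv0$.

By scalar spectral factorization there is a polynomial $p_N$ of degree at most $n$, without zeros in the open right half-plane, such that $o_N=p_N/\det(sI-A_0)$ satisfies $|o_N|=|S_N|$ on the imaginary axis. The function $o_N$ is outer, so $o_N\mathbb H^2$ is dense in $\mathbb H^2$ \cite{Ho}. Let $I_N=S_N/o_N$, and let $\Pi$ be the orthogonal projection of $L^2(i\R)$ onto $\mathbb H^2$. Since $|I_N|=1$ almost everywhere on the axis,
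$$\ip{\cV(0,N)x}{x}=\|f_N\|^2-\|\Pi(I_N^*f_N)\|^2 .$$
If $N_k\to N\ne0$, the coefficients of $p_{N_k}$ are bounded. By Hurwitz's theorem, every subsequential limit is an admissible choice of $p_N$. Along such a subsequence $I_{N_k}\to I_N$ almost everywhere on the axis. Dominated convergence now gives the asserted continuity.

As $\e\downarrow0$, $\cV(\e,N)$ decreases to $\cV(0,N)$. By Dini's theorem the convergence is uniform on $\{N\ge0:|N|=1\}$. Since $\cV$ is positively homogeneous in $(\e,N)$, the bracket in \eqref{Tbound} is $o(|N|)$ as $|N|\to\infty$. Testing with $u=-\Theta_0y$ and using \eqref{stab}, we also have $\cV(0,P)<P$. Therefore, for large $\lambda$ and all $0\le N\le\lambda P$,
$$0\le\cT(N)\le\lambda\cV(0,P)+o(\lambda)I\le\lambda P .$$
Brouwer's theorem gives the fixed point.
\end{proof}

\section{Uniqueness and Convergence.}

Throughout this section (H2) holds.

\subsection{An invariant complex cone.}

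Define
$$\cK^k=\Big\{(V,U)\in(\Sy^k_\C)^2:\ |\xi^T(U-V)\xi|\le\re(\xi^*V\xi)\ \text{ for all }\xi\in\C^k\Big\}.$$
The left side of the inequality uses a bilinear form, and the right side a sesquilinear one. This combination is what makes part (iii) below true. Clearly $\cK^k$ is a closed convex cone. If $E$ is a real $k\times l$ matrix, then $(V,U)\mapsto(E^TVE,E^TUE)$ maps $\cK^k$ into $\cK^l$.

\begin{lemma}\label{cone}
{\rm(i)} $\cK^k$ contains all real pairs with $0\le U\le2V$, and all pairs $(N,N)$ with $\re N\ge0$.

{\rm(ii)} If $(V,U)\in\cK^k$, then $\re V\ge0$ and $\re U\ge0$.

{\rm(iii)} Let $(\bV,\bU)\in\cK^{n+m}$ with $\bV_{22}$ invertible, and let $L=L(\bV_{22}^{-1}\bV_{21})$. Then $(L^T\bV L,L^T\bU L)\in\cK^n$.
\end{lemma}

\begin{proof}
(i) If $0\le U\le2V$, then $U-V=V^{1/2}SV^{1/2}$ with $|S|\le1$, and the Cauchy--Schwarz inequality applies. For the second statement, note that $\re(\xi^*N\xi)=\xi^*(\re N)\xi$.

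(ii) Take $\xi$ real.

(iii) Let $\zeta=L\xi$. By \eqref{key}, $\zeta^*\bV\zeta=\xi^*(L^T\bV L)\xi$. Therefore
$$|\xi^TL^T(\bU-\bV)L\xi|=|\zeta^T(\bU-\bV)\zeta|\le\re(\zeta^*\bV\zeta)=\re\big(\xi^*(L^T\bV L)\xi\big),$$
as required.
\end{proof}

Since $H>0$, every sufficiently small $\delta>0$ satisfies
\begin{equation}\label{delta}
H+2\delta\,\cA I\ge0 .
\end{equation}
For such $\delta$ put $\cK_\delta=\cK^n+(\delta I,2\delta I)$. This set contains all real pairs with $2\delta I\le U\le2V$, and $\re U\ge2\delta I$ on it. The shift leaves room to perturb the last argument of $F$.

\begin{lemma}\label{family}
Let $O\subset\C$ be a connected open set containing $0$. Let $q_0\in\cK_\delta$, $\tau_0\ge0$ and $\chi=1_{[\tau_0,\infty)}$. Let $Y(\tau,z)=Y_0(\tau)+zY_1(\tau)$, where $Y_0,Y_1$ are piecewise continuous with values in $\Sy^n_\C$, and assume that
$$\re Y(\tau,z)\ge-2\delta\chi(\tau)I,\qquad\tau\ge0,\ z\in O .$$
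Consider the equation for $q=(V,U)$,
\begin{equation}\label{forced}
q'=F\big(q;\chi(\tau)U+Y(\tau,z)\big),\qquad q(0)=q_0 .
\end{equation}
If it has a bounded solution on $[0,\infty)$ for $z=0$, then it has a global solution $q(\tau,z)$ for every $z\in O$. This solution is holomorphic in $z$, and it is bounded on $[0,\infty)\times O'$ for each compact $O'\subset O$.
\end{lemma}

\begin{proof}
We discretize the equation in a way that respects $\cK_\delta$. For $h>0$ let $E_h=(I+h\h A,\ h\h B)$, and put
$$\bV^h=E_h^TVE_h+h(\cC N+\h H),\qquad\bU^h=E_h^TUE_h+h(\cC N+H),$$
$$L_h=L\big((\bV^h_{22})^{-1}\bV^h_{21}\big),\qquad F_h(V,U;N)=\big(L_h^T\bV^hL_h,\ L_h^T\bU^hL_h\big).$$
We have $E_h^TVE_h=V^\flat+h\cA V+h^2(\h A,\h B)^TV(\h A,\h B)$. Hence $L_h=L+O(h)$ and
\begin{equation}\label{consistent}
F_h(q;N)=q+hF(q;N)+O(h^2),
\end{equation}
locally uniformly on the domain of $F$.

Suppose that $(V,U)\in\cK_\delta$ and $\re N\ge0$. Then $\re\bV^h_{22}\ge h\h R>0$. With $S_h=\cA I+h(\h A,\h B)^T(\h A,\h B)$,
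$$\begin{aligned}
(\bV^h-\delta I^\flat,\ \bU^h-2\delta I^\flat)={}&\big(E_h^T(V-\delta I)E_h,\ E_h^T(U-2\delta I)E_h\big)\\
&+h(\cC N,\cC N)+h(\h H+\delta S_h,\ H+2\delta S_h).
\end{aligned}$$
Each of the three pairs on the right lies in $\cK^{n+m}$. For the last one, \eqref{delta} and (H2) give $0\le H+2\delta S_h\le2(\h H+\delta S_h)$. Subtracting $\delta I^\flat$ does not affect $L_h$, and $L_h^TI^\flat L_h=I$. Lemma \ref{cone}(iii) therefore gives $F_h(V,U;N)\in\cK_\delta$.

It follows that the iterates
$$q_{k+1}(z)=F_h\big(q_k(z);\chi(kh)U_k(z)+Y(kh,z)\big),\qquad q_0(z)=q_0,$$
are well defined, holomorphic on $O$, and take values in $\cK_\delta$. For real $x$, the functions $x^TV_k(z)x$ and $x^TU_k(z)x$ have nonnegative real part. Every holomorphic function $\phi$ on $O$ with this property satisfies $\sup_{O'}|\phi|\le K|\phi(0)|$, with $K$ depending only on $O$ and $O'$. This follows from the Herglotz representation, applied along a finite chain of discs. By polarization,
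\begin{equation}\label{harnack}
\sup_{z\in O'}|q_k(z)|\le K|q_k(0)|,
\end{equation}
with a new constant $K$ independent of $h$ and $k$.

By \eqref{consistent} and the convergence theorem for one-step methods, the iterates converge as $h\to0$ to the solution of \eqref{forced} on every compact interval on which that solution exists. Thus, for $z\in O'$, the solution stays in $\cK_\delta$ and is bounded by $K\sup_\tau|q(\tau,0)|$. The last argument of $F$ keeps a nonnegative real part, so the solution cannot leave the domain of $F$. Hence it is global. It is holomorphic in $z$ as a locally bounded limit of holomorphic functions.
\end{proof}

\subsection{Proof of Theorem \ref{main1}.}

A stationary equilibrium is a stabilizer, so stabilizability is necessary. Assume that it holds. Since $\rho(1)=1$, Theorem \ref{main2}(i) gives a stationary equilibrium $\Theta_\infty$. Let $q_\infty=(V_\infty,U_\infty)$, so that $0<U_\infty\le2V_\infty$.

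\medskip\noindent\emph{Step 1: $q_\infty$ is linearly stable.} The Jacobian of \eqref{ric} at $q_\infty$, acting on $(\Sy^n_\C)^2$, is
$$\mathsf J=\mathsf J_0+\mathsf B\pi,\qquad\mathsf J_0=\partial_qF(q_\infty;U_\infty),\quad\mathsf B=\partial_NF(q_\infty;U_\infty),\quad\pi(V,U)=U .$$
For fixed $N$, neither $L$ nor the first component of $F$ depends on $U$. By \eqref{key}, the variation of $L$ does not contribute to the derivative of the first component. Hence $\mathsf J_0$ is block triangular, and both diagonal blocks are
$$P\longmapsto P(\h A-\h B\Theta_\infty)+(\h A-\h B\Theta_\infty)^TP .$$
In particular, $\mathsf J_0$ is Hurwitz.

Suppose that $\ell\mathsf J=\mu\ell$ for a nonzero linear functional $\ell$ and some $\mu$ with $\re\mu\ge0$. Then $\ell\mathsf B\ne0$, since otherwise $\mu$ would be an eigenvalue of $\mathsf J_0$. Choose $M\in\Sy^n_\C$ with $|M|=1$ and $\ell\mathsf BM\ne0$. Choose $\delta$ satisfying \eqref{delta} and $2\delta I\le U_\infty$. Apply Lemma \ref{family} with
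$$q_0=q_\infty,\qquad\tau_0=0,\qquad Y(\tau,z)=ze^{i\tau\im\mu}M,\qquad O=\{|z|<2\delta\}.$$
By Cauchy's estimate, $w(\tau)=\partial_zq(\tau,0)$ is bounded on $[0,\infty)$. On the other hand, $w'=\mathsf Jw+e^{i\tau\im\mu}\mathsf BM$ and $w(0)=0$. Thus
$$|\ell w(\tau)|=|\ell\mathsf BM|\int_0^\tau e^{s\re\mu}ds\longrightarrow\infty ,$$
a contradiction. So $\mathsf J$ is Hurwitz. The basin of attraction $\mathcal B$ of $q_\infty$ is therefore an open subset of $(\Sy^n_\C)^2$.

\medskip\noindent\emph{Step 2: $\cP\subset\mathcal B$.} Let $q^1=(V^1,U^1)$ be a solution of \eqref{ric} starting in $\cP$. By Lemma \ref{real}, after a shift of time we may assume that $U^1(\tau)>0$ for all $\tau\ge0$. Let $q^0$ solve
$$(q^0)'=F(q^0;U_\infty),\qquad q^0(0)=q^1(0).$$
Its first component solves the deterministic Riccati equation with weight $\cC U_\infty+\h H>0$, so it tends to $V_\infty$. Its second component solves a linear equation whose coefficients converge. The limit equation is exponentially stable and has the stationary solution $U_\infty$. Hence $q^0(\tau)\to q_\infty$, and we can fix $\tau_0$ with $q^0(\tau_0)\in\mathcal B$.

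Apply Lemma \ref{family} with this $\tau_0$, with $q_0=q^1(0)$, with $\delta$ so small that $q_0\in\cK_\delta$, and with
$$Y(\tau,z)=1_{[0,\tau_0)}(\tau)\big[(1-z)U_\infty+zU^1(\tau)\big],\qquad O=\{-\alpha<\re z<1+\alpha\}.$$
For small $\alpha>0$ we have $\re Y\ge0$ on $O$. For $z=0$ the solution equals $q^0$ up to time $\tau_0$ and then follows \eqref{ric} inside $\mathcal B$, so it is bounded.

The functions $q(\tau,\cdot)$, $\tau\ge0$, are therefore holomorphic and locally uniformly bounded on $O$. For $z$ near $0$ we have $q(\tau_0,z)\in\mathcal B$, and hence $q(\tau,z)\to q_\infty$ as $\tau\to\infty$. By Vitali's theorem the same is true for every $z\in O$. Since $q(\tau,1)=q^1(\tau)$, this proves that $\cP\subset\mathcal B$.

\medskip\noindent\emph{Step 3: conclusion.} The flow carries any compact subset of $\mathcal B$ into a given neighborhood of $q_\infty$ in a bounded time. Since $\mathsf J$ is Hurwitz, for each compact convex $\cS\subset\mathcal B$ there are $K,\eta>0$ such that
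\begin{equation}\label{contract}
|\Psi_\tau(q)-\Psi_\tau(\tilde q)|\le Ke^{-\eta\tau}|q-\tilde q|,\qquad q,\tilde q\in\cS,\ \tau\ge0 .
\end{equation}
Taking $q=(\h G,G)$ and $\tilde q=q_\infty$, and using \eqref{gain}, we obtain the estimate of the theorem.

Finally, let $q(t)$ be the pair of cost matrices of any equilibrium on $[0,\infty)$. It stays in a bounded subset of $\cP$, and $q(t)=\Psi_\tau(q(t+\tau))$ by Proposition \ref{char}. Letting $\tau\to\infty$ in \eqref{contract} gives $q(t)=q_\infty$. So this equilibrium is $\Theta_\infty$. \qed

\section{Multi-Person Differential Games.}

Let $\Delta:0=t_0<\dots<t_l=T$ be a partition with mesh $\|\Delta\|$. In the game of \cite[Section 5]{Y17}, player $k$ controls \eqref{state} on $[t_k,t_{k+1})$, conditions on $\mathcal F_{t_k}$, and anticipates the behavior of all later players. Her equilibrium control is
$$u=-\Theta^\Delta(X-\E_{t_k}X)-\h\Theta^\Delta\E_{t_k}X .$$
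With constant weights, the auxiliary Lyapunov equations of that construction are the same for all earlier players, and the recursion simplifies as follows. (For $d>1$ one only inserts sums over $j$.)

Start from $q^\Delta=(V^\Delta,U^\Delta)=(\h G,G)$ at time $T$. At the right endpoint of each subinterval reset $P=U^\Delta$. Then solve, in reversed time,
\begin{equation}\label{game}
P'=\mathbf P_{11}-\mathbf P_{12}\mathbf P_{22}^{-1}\mathbf P_{21},\qquad(q^\Delta)'=F(q^\Delta;P),
\end{equation}
where $\mathbf P=\cA_0P+\cC_0P+H$. The gains are $\Theta^\Delta=\mathbf P_{22}^{-1}\mathbf P_{21}$ and $\h\Theta^\Delta=\Theta(V^\Delta,P)$. The value of player $k$ is represented by $V^\Delta(t_k)$. In the notation of \cite{Y17}, on the $k$th subinterval and for $\ell<k$, one has $P=P_k=\widetilde\Gamma_\ell$, $V^\Delta=\h P_k=\h\Gamma_\ell$ and $U^\Delta=\Gamma_\ell$.

\begin{theorem}\label{games}
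Let {\rm(H2)} hold and let the system be stabilizable. There are $K,\eta,h_0>0$, independent of $T$ and $\Delta$, such that for $\|\Delta\|\le h_0$ and $0\le t\le T$,
$$|\h\Theta^\Delta(t)-\Theta_T(t)|+|V^\Delta(t)-V_T(t)|\le K\|\Delta\|,\qquad
|\h\Theta^\Delta(t)-\Theta_\infty|\le K\big(\|\Delta\|+e^{-\eta(T-t)}\big).$$
\end{theorem}

\begin{proof}
Let $\cS$ be given by Proposition \ref{apriori} for $q_0=(\h G,G)$, and let $\cS_a$ be its closed $a$-neighborhood in $(\Sy^n)^2$. Fix $a>0$ so small that $\cS_{2a}\subset\mathcal B$, and that the matrices inverted in \eqref{game} are positive definite on $\cS_{2a}$ when $P=U$.

On a subinterval of length $h$, starting from $\cS_a$, we have $P-U^\Delta=O(h)$. Hence $q^\Delta$ differs by $O(h^2)$ from the solution of \eqref{ric} with the same starting value.

Write the partition points in reversed time as $0=\tau_0<\tau_1<\cdots$. Let $h_k=\tau_k-\tau_{k-1}$, and let $q_k$ be the value of $q^\Delta$ at $\tau_k$. Suppose that $q_0,\dots,q_{k-1}\in\cS_a$. If $h_0$ is small, then $q_i$ and $\Psi_{h_i}(q_{i-1})$ lie in $\cS_{2a}$ for $i\le k$. By \eqref{contract},
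$$\begin{aligned}
|q_k-\Psi_{\tau_k}(q_0)|&\le\sum_{i=1}^k\big|\Psi_{\tau_k-\tau_i}(q_i)-\Psi_{\tau_k-\tau_i}(\Psi_{h_i}(q_{i-1}))\big|\\
&\le K\sum_{i=1}^ke^{-\eta(\tau_k-\tau_i)}h_i^2\le K'\|\Delta\| .
\end{aligned}$$
If $K'h_0\le a$, then $q_k\in\cS_a$, and the induction continues. The first estimate follows, also between partition points, since there all quantities change by $O(\|\Delta\|)$. The second follows from the first and Theorem \ref{main1}.
\end{proof}

Thus the games select $\Theta_\infty$, in whatever way $\|\Delta\|\to0$ and $T\to\infty$.

\section{Sharpness.}

We prove Theorem \ref{main3}. Fix $\kappa>1$ and write $\rho=\rho(\kappa)$. In all four examples the state equation has no conditional expectations, and
$$A=-\tfrac12I,\qquad B=0,\qquad\bar Q=\bar G=0,\qquad R=(1+\kappa)I,\qquad\h R=I .$$
The running cost is then $\ip{QX}{X}+|u|^2+\kappa\var_t[u]$, and (H1) holds if $Q>0$ and $G\ge0$. Since $B=0$, the equation for $U$ does not involve $V$. It reads $U'=-U+\Phi(U)$, where
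\begin{equation}\label{Phi}
\ip{\Phi(U)x}{x}=\ip{Qx}{x}+\min_u\Big\{\ip{(\cC U)(x,u)}{(x,u)}+|u|^2\Big\}+\kappa|u_{\min}|^2
\end{equation}
and $u_{\min}$ is the minimizer. The stationary equation for $V$ gives $V$ explicitly in terms of $U$. By Proposition \ref{char}, stationary equilibria correspond one-to-one to the solutions $U>0$ of $U=\Phi(U)$.

For $y\ge0$ put
$$\theta=\frac y{1+y},\qquad g(y)=(1-\theta)(1+\kappa\theta),\qquad f(y)=yg(y)=\theta(1+\kappa\theta).$$
For real $a$, the function $y(a+u)^2+u^2$ is minimized at $u_{\min}=-\theta a$, and
\begin{equation}\label{block}
\min_u\{y(a+u)^2+u^2\}+\kappa u_{\min}^2=f(y)a^2 .
\end{equation}
The function $f$ is increasing and bounded. The function $g$ increases strictly from $g(0)=1$ to its maximum
$$g(y_*)=\rho,\qquad y_*=\frac{\kappa-1}{\kappa+1},$$
and decreases strictly afterwards. For $c>0$ let
$$\varphi(y)=y-c^2f(y)=y\big(1-c^2g(y)\big).$$

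\begin{proof}[Proof of (i)]
Take $dX=-\frac12X\,ds+(cX+u)dW$ with $1/\rho<c^2<1$. The uncontrolled system is mean-square stable, and the equation $U=\Phi(U)$ is $\varphi(U)=Q$. We have $\varphi(0)=0$, $\varphi>0$ just to the right of $0$, $\varphi(y_*)<0$, and $\varphi(\infty)=\infty$. So there are three positive solutions when $Q>0$ is small.
\end{proof}

Example \ref{ex} is the case $\kappa=4$, $c^2=3/5$, $Q=1/30$. The control $u=-cX$ removes the noise, so this system is $r$-stabilizable for every $r$. Thus no margin of stabilizability restores uniqueness.

For (ii) and (iii), take
\begin{equation}\label{two}
dX_0=-\tfrac12X_0\,ds+c_0X_0\,dW,\qquad dX_1=-\tfrac12X_1\,ds+(cX_1+u)dW .
\end{equation}
From now on, subscripts on $U$ and $Q$ denote matrix entries. Write $y=U_{11}>0$ and $p=U_{01}$. Then
$$\ip{(\cC U)(x,u)}{(x,u)}=\Big(U_{00}-\frac{p^2}y\Big)c_0^2x_0^2+y\Big(cx_1+\frac{pc_0}{y}x_0+u\Big)^2 .$$
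By \eqref{Phi} and \eqref{block},
\begin{equation}\label{yp}
y'=Q_{11}-\varphi(y),\qquad p'=Q_{01}+\big(cc_0g(y)-1\big)p .
\end{equation}
We always take $Q_{01}=1$, and $Q_{00}$ so large that $Q>0$.

\begin{proof}[Proof of (ii)]
The derivative $f'(y)=(1+2\kappa\theta)(1-\theta)^2$ has a unique maximum point $y_0>0$, at which $\theta=(\kappa-1)/(3\kappa)$. Moreover, $1<f'(y_0)<g(y_0)^2$. Choose
$$c=f'(y_0)^{-1/2}<1,\qquad c_0=\frac1{c\,g(y_0)}<1 .$$
Then the uncontrolled system is mean-square stable, and $\varphi$ is strictly increasing. Put $Q_{11}=\varphi(y_0)>0$. A stationary solution of \eqref{yp} must have $y=y_0$. The second equation then gives $Q_{01}=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of (iii)]
Since $r<\rho$, there are $c,c_0>0$ with $c^2<1/\rho$, $c_0^2<1/r$ and $cc_0\rho>1$. Then \eqref{stab} holds with $\Theta_0=0$ and $P=I$. Put $Q_{11}=\varphi(y_*)>0$ and $G=\diag(0,y_*)$. By \eqref{yp}, $y\equiv y_*$ and $p$ grows exponentially. Since $0\le U\le(1+\kappa)V$, so does $|V|$.
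\end{proof}

To obtain nonexistence for $r$ close to $\rho$, we need the resonance of (ii) to occur near $y_*$. We add coordinates which remove all other stationary values of $y$.

\begin{proof}[Proof of (iv)]
Let $c^2=1/\rho$. Then $0\le\varphi\le y_*$ on $[0,y_*]$, $\varphi(y_*)=0$, and $\varphi$ is strictly increasing on $[y_*,\infty)$. Since $r<\rho$, we can fix $\bar y>y_*$ with $g(\bar y)^2>r\rho$.

We use states $X_0,\dots,X_{k+1}$, controls $u_1,\dots,u_k$, and $k+2$ Brownian motions, where $k\ge3$. Each $X_i$ has drift $-\frac12X_i$. The diffusion terms are
$$\begin{array}{ll}
X_0:\ c_0X_0\,dW_1,\qquad&X_1:\ (cX_1+u_1)dW_1+\sigma_2u_2\,dW_2,\\[3pt]
X_{i-1}:\ \sigma_i(X_i+u_i)dW_i\quad(3\le i\le k),\qquad&X_k:\ \sigma X_1\,dW_{k+1},\\[3pt]
X_{k+1}:\ (X_2+u_2)dW_{k+2}.&
\end{array}$$
The matrix $Q$ is diagonal except for $Q_{01}=Q_{10}=1$, and $Q_{k+1,k+1}=a:=(\kappa-1)/2$.

Each Brownian motion other than $W_1$ drives a single coordinate, and the minimization in \eqref{Phi} splits over the controls. A solution $U>0$ of $U=\Phi(U)$ therefore satisfies $U_{k+1,k+1}=a$ and, with $y=U_{11}$ and $p=U_{01}$,
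\begin{equation}\label{net}
\begin{gathered}
U_{22}=Q_{22}+\psi_2(y),\qquad U_{ii}=Q_{ii}+f(\sigma_i^2U_{i-1,i-1})\quad(3\le i\le k),\\
\varphi(y)=Q_{11}+\sigma^2U_{kk},\qquad p=1+cc_0g(y)p .
\end{gathered}
\end{equation}
Here $\psi_2$ comes from minimizing $a(x_2+u_2)^2+(1+\sigma_2^2y)u_2^2$. It is given by
$$\psi_2(y)=a+\vartheta(\kappa\vartheta-a)>0,\qquad\vartheta=\frac a{a+1+\sigma_2^2y}.$$
Choose $\sigma_2>0$ with $\sigma_2^2\bar y<a$. Then $\kappa\vartheta>a$ on $[0,\bar y]$, and $\psi_2$ has the following property:
\begin{equation}\label{shape}
\text{it is strictly decreasing on $[0,\bar y]$, and its maximum over $[\bar y,\infty)$ is attained at $\bar y$.}
\end{equation}

For $i\ge3$ define $\sigma_i^2=y_*/\psi_{i-1}(y_*)$ and $\psi_i=f(\sigma_i^2\psi_{i-1})$. The ratios $\gamma_i=\psi_i(\bar y)/\psi_i(y_*)$ satisfy
$$0<\gamma_2<1,\qquad\gamma_i=\gamma_{i-1}\frac{g(\gamma_{i-1}y_*)}{g(y_*)} .$$
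Since $g<g(y_*)$ on $[0,y_*)$, they decrease to $0$. Choose $k\ge3$ with $2y_*\gamma_k<\varphi(\bar y)$, and put $\sigma^2=2y_*/\psi_k(y_*)$.

The first line of \eqref{net} expresses $Q_{11}+\sigma^2U_{kk}$ as a function $\psi(y)$. This is a strictly increasing function of $\psi_2(y)$, so it also has property \eqref{shape}. When $Q_{11}=\dots=Q_{kk}=0$, it equals $\sigma^2\psi_k$. Hence, for sufficiently small positive $Q_{11},\dots,Q_{kk}$,
$$\psi(y_*)>y_*,\qquad\psi(\bar y)<\varphi(\bar y).$$
It follows that $\varphi<\psi$ on $[0,y_*]$ and $\varphi>\psi$ on $[\bar y,\infty)$. In between, $\varphi-\psi$ is strictly increasing. So the equation $\varphi=\psi$ has exactly one root $y_0$. It lies in $(y_*,\bar y)$ and does not depend on $c_0$.

Put $c_0=1/(c\,g(y_0))$, and take $Q_{00}$ so large that $Q>0$. The last equation in \eqref{net} becomes $p=1+p$. Thus there is no stationary equilibrium.

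It remains to check $r$-stabilizability. Use the feedback $u_1=-cX_1$, $u_2=0$, and $u_i=-X_i$ for $i\ge3$. Then $X_1,\dots,X_{k-1}$ are free of noise and decay exponentially. The coordinates $X_k$ and $X_{k+1}$ are driven only by $X_1$ and $X_2$. Finally, $rc_0^2=r\rho/g(y_0)^2<1$, so $X_0$ is mean-square stable when its noise is multiplied by $\sqrt r$.
\end{proof}

\begin{remark}
The threshold for uniqueness is the same if only the variance of the state is penalized. Let $c$ and $Q_{11}$ be the values of $c$ and $Q$ used in (i). Consider
$$dX_1=-\tfrac12X_1\,ds+(cX_1+X_2)dW,\qquad dX_2=\lambda u\,ds,$$
with $R=\h R=1$, $Q=\diag(Q_{11},1+\kappa)$ and $\h Q=\diag(Q_{11},1)$. The map $\cT$ of \eqref{T} depends only on $y=N_{11}$. For the initial state $(1,0)$ we have $x_1(s)=e^{-s/2}$, and the optimal $x_2$ minimizes
$$(1+y)\|x_2+c\theta x_1\|_{L^2}^2+\lambda^{-2}\|\dot x_2\|_{L^2}^2\qquad\text{over }H^1_0(0,\infty).$$
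By density, this minimum tends to $0$ as $\lambda\to\infty$. Hence $\cT(N)_{11}\to Q_{11}+c^2f(y)$ for each $y\ge0$. The three sign changes of $\varphi-Q_{11}$ therefore give at least three stationary equilibria when $\lambda$ is large.
\end{remark}

\end{document}
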